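\documentclass[12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathrm{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tg}{\mathcal{T}}
\newcommand{\E}{\overline{E}}
\newcommand{\lo}{\lambda_{\mathrm{c}1}}
\newcommand{\hi}{\lambda_{\mathrm{c}r}}

\begin{document}

\title{Largest energy cost for target control of undirected networks with integer weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy needed to steer chosen nodes of a partially controllable network varies widely with the choice of nodes.
Here we determine how large it can be for discrete-time undirected networks with integer weights, a fixed coupling strength and a fixed common self-weight.
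Let the controllable space have dimension $r$, let the control time be at least $r$, and let the weight matrix have norm at most $2\sqrt q$ for a fixed integer $q\ge2$.
When the parameters make all these networks nonexpansive, the largest finite cost of $k$ targets is $q^{k(2r-k-1)/2+O(r+k\log k)}$.
For $k=r$, with no stability assumption, the constant in the time-scaling laws of Duan, Li, Meng and Wang is $q^{r^2/2+O(r\log r)}$ in the worst case.
The controllable part of our extremal networks is a uniform path, and exchanging a single target lowers the cost to $2^{O(r)}$.
The same order of growth occurs without weights.
For graphs with $n$ nodes and maximum degree three, one driver, self-weight of modulus less than one and control time at least $n$, the largest finite cost of $8\le k\le n/2$ targets is $2^{\Theta(kn)}$.
Maximum degree two allows only $2^{O(n)}$.
\end{abstract}

\section{Introduction}

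A network that is controllable in principle \cite{Liu} may still need inputs too large to apply, so the input energy has become a standard measure of the difficulty of control \cite{Yan,PZB,Survey}.
One way to lower it is target control, in which only some nodes have prescribed final states \cite{Gao}.
For randomly chosen targets in fully controllable networks, Ref.~\cite{KSS} found that the logarithm of the energy grows linearly with the number of targets.
Duan, Li, Meng and Wang \cite{Duan} treated undirected networks that are not fully controllable.
They derived three laws for the dependence of the energy on the control time, and observed that target sets of equal size can differ in cost by orders of magnitude.
Their analysis does not say how large the constants in these laws, or the differences between target sets, can become.

With real weights the cost is unbounded, since two nodes can be made arbitrarily close to indistinguishable.
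The question is therefore one about unweighted networks and, more generally, integer weights.
Earlier results point to exponential growth.
Full control of a stable symmetric network from a fixed number of drivers needs exponential energy \cite{PZB}, and related bounds follow from the location of the spectrum \cite{Olshevsky,BT}.
Ref.~\cite{Distance} relates the cost of a target to its distance from the driver.
In the other direction, Ref.~\cite{TP} bounds the energy of robustly controllable systems by a polynomial raised to the controllability index.
To our knowledge, the largest finite cost of target control was not known, even up to a constant factor in the exponent.

Here we show that each target can multiply the cost by a factor exponential in the size of the network.
For integer weights with norm at most $2\sqrt q$, where $q\ge2$ is an integer, we find the exact leading term of the exponent as the number of targets grows.
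This holds for nonexpansive dynamics, and for the constants of Ref.~\cite{Duan} in all three regimes.
We then construct unweighted graphs with $n$ nodes and maximum degree three in which $8\le k\le n/2$ controllable targets cost $2^{\Omega(kn)}$ at every control time, provided the self-weight has modulus less than one.
This order is optimal for bounded degree, and three is the least degree at which it occurs.

\section{Results}

We study the dynamics
\begin{equation}\label{sys}
x(\tau+1)=Ax(\tau)+Bu(\tau),\qquad y(\tau)=Cx(\tau),\qquad A=\theta I+\gamma G,
\end{equation}
with $x(0)=0$.
The weight matrix $G$ is a symmetric $n\times n$ integer matrix.
The coupling strength $\gamma\ne0$ and the self-weight $\theta$ are real, and $\theta=0$, $\gamma=1$ gives the adjacency matrix itself.
The columns of $B$ are the coordinate vectors of the driver nodes, and $C$ selects a set $\Tg$ of $k$ target nodes.
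All norms are Euclidean or spectral.

The controllable space $\K$ is spanned by the columns of $B,GB,G^2B,\dots$, so it does not depend on $\theta$ or $\gamma$.
Put $r=\dim\K$.
The set $\Tg$ is \emph{controllable} if $C\K=\mathbb R^k$.
Its cost at time $\tau_f$ is
\[
\E_\Tg(\tau_f)=\max_{\|y_f\|=1}\ \min\Big\{\sum_{\tau=0}^{\tau_f-1}\|u(\tau)\|^2:\ y(\tau_f)=y_f\Big\},
\]
which is infinite if some $y_f$ cannot be reached at that time.
Let the columns of $X$ be an orthonormal basis of $\K$.
The \emph{controllable part} is the pair $A_{\rm c}=X^\T AX$, $B_{\rm c}=X^\T B$, and
\begin{equation}\label{factor}
\E_\Tg(\tau_f)=\frac1{\lambda_{\min}(R\,\W(\tau_f)R^\T)},\qquad
R=CX,\qquad \W(\tau_f)=\sum_{\tau=0}^{\tau_f-1}A_{\rm c}^\tau B_{\rm c}B_{\rm c}^\T A_{\rm c}^\tau .
\end{equation}

Let $\lo$ and $\hi$ be eigenvalues of $A_{\rm c}$ of least and greatest modulus.
Ref.~\cite{Duan} uses Eq.~\eqref{factor} with $k=r$.
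It finds that $\E_\Tg$ tends to a constant, decays like $\tau_f^{-1}$, or decays like $\lo^{2-2\tau_f}$, according as $|\lo|<1$, $|\lo|=1$ or $|\lo|>1$.
In terms of
\[
g_{\tau_f}(\lambda)=1+\lambda^2+\dots+\lambda^{2\tau_f-2},
\]
the three laws say that $\E_\Tg(\tau_f)\,g_{\tau_f}(\lo)$ stays between two positive constants for large $\tau_f$.

We begin with an upper bound. Throughout, we write
\[
N=\sum_{j=r-k}^{r-1}j=\frac{k(2r-k-1)}2,\qquad \kappa=1+\frac{1+|\theta|}{|\gamma|}.
\]

\begin{theorem}\label{upper}
Let $G$ be a symmetric integer matrix with $\|G\|\le\rho$, where $\rho\ge2$.
For any set of drivers, any controllable set $\Tg$ of $k$ targets and any $\tau_f\ge r$,
\[
\E_\Tg(\tau_f)\le M:=k^2\,4^k\,\kappa^{2r}\,(\rho/2)^{2N}.
\]
If $k=r$, then also $\E_\Tg(\tau_f)\le rM/g_{\tau_f-r+1}(\lo)$.
\end{theorem}

The proof, in Section~\ref{secupper}, combines an integer determinant with Chebyshev polynomials, in the manner of Fekete \cite{Fekete}.
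It uses only that a nonzero integer has modulus at least one, so the factor $(\rho/2)^{2N}$ might be expected to be far too large.
Our main result shows that it is attained to leading order in the exponent.

\begin{theorem}\label{sharp}
Let $q\ge2$, $r\ge30$ and $1\le\mu\le k\le r$ be integers, and put
\[
\Lambda=q^{\,N-k(k/\mu+2\log_2\mu+17)} .
\]
There is a connected network with integer weights (of either sign), $\|G\|<2\sqrt q$, at most $216\mu r$ nodes and one driver, whose controllable part is a path of $r$ nodes with link weights $\sqrt q$, driven at one end.
It has two controllable sets $\Tg,\Tg'$ of size $k$, with $k-1$ nodes in common, such that for all $\theta$ and all $\gamma\ne0$,
\begin{align}
\E_\Tg(\tau_f)&\ge \Lambda/g_{\tau_f}(\hi)&&\text{for all }\tau_f\ge1,\label{low1}\\
\E_\Tg(\tau_f)&\ge \Lambda/\big(21\,g_{\tau_f}(\lo)\big)&&\text{for all }\tau_f\ge1,\text{ if }k=r,\label{low2}\\
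\E_{\Tg'}(\tau_f)&\le 43\,q^{3+\log_2\mu}\,r\,\kappa^{2r}&&\text{for all }\tau_f\ge r.\label{cheap}
\end{align}
\end{theorem}

The parameter $\mu$ trades the size of the network against the accuracy of the exponent.
For fixed $\mu$ the network has $O(r)$ nodes, and $\log_q\Lambda\ge(1-2/\mu-o(1))N$ as $r\to\infty$.
Taking $\mu=k$ gives the exact leading term.

\begin{corollary}\label{exact}
Fix an integer $q\ge2$ and real numbers $\theta$ and $\gamma\ne0$, and let $\tau_f\ge r\ge30$.
Take suprema over all symmetric integer $G$ with $\|G\|\le2\sqrt q$, all driver sets with $\dim\K=r$, and all controllable sets of $k$ targets.
\begin{enumerate}
\item[(a)] If $|\theta|+2\sqrt q\,|\gamma|\le1$, then $\sup\E_\Tg(\tau_f)=q^{N+O(r+k\log k)}$.
\item[(b)] If $k=r$, then $\sup\big[\E_\Tg(\tau_f)\,g_{\tau_f}(\lo)\big]=q^{r^2/2+O(r\log r)}$.
\end{enumerate}
The implied constants depend only on $q$, $\theta$ and $\gamma$.
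\end{corollary}

\begin{proof}
Apply Theorem~\ref{upper} with $\rho=2\sqrt q$ and Theorem~\ref{sharp} with $\mu=k$.
In (a), the path has $|\hi|\le|\theta|+2\sqrt q\,|\gamma|\cos\frac{\pi}{r+1}$, so $g_{\tau_f}(\hi)=O(r^2)$.
In (b), use $g_{\tau_f}\le g_r\,g_{\tau_f-r+1}$ and $g_r(\lo)=2^{O(r)}$.
\end{proof}

Since $N\ge k(r-1)/2$, the error term in (a) is $o(N)$ as $k\to\infty$.
The Gramian $\W$ in Theorem~\ref{sharp} is that of a uniform path, whose full control costs only $2^{O(r)}$.
The additional cost comes from the matrix $R$ in Eq.~\eqref{factor}.
No estimate based only on $(A_{\rm c},B_{\rm c})$ and $k$ can distinguish $\Tg$ from $\Tg'$.

The mechanism is as follows.
Let $p_0,\dots,p_{r-1}$ be the coordinates along the path.
We arrange that consecutive targets have states
\[
\varepsilon_jp_j,\qquad a_jp_j+\varepsilon_{j+1}p_{j+1},\qquad a_{j+1}p_{j+1}+\varepsilon_{j+2}p_{j+2},\qquad\dots,
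\]
where the $a_j$ are of moderate size and $\varepsilon_j$ is roughly $q^{-j/2}$.
Moving the first target to $1$ while the others end at $0$ forces $|p_{r-1}|$ to be roughly $\prod|\varepsilon_j|^{-1}$.
Raising an exponentially small number to a high power is the idea behind Mignotte's polynomials \cite{Mignotte}.
Ref.~\cite{ALPS} used it to obtain eigenvalue gaps $2^{-\Omega(n^2)}$ in nonsymmetric $0$--$1$ matrices.

In an undirected network, every part that receives a signal also acts back on its source.
We keep this feedback under control by starting from disjoint identical paths and making only orthogonal changes of coordinates, as in Feynman's clock construction \cite{Feynman}.
The changes are chosen to make all weights integers.
For example, replacing pairs of entries by their sums and differences gives, up to order,
\[
(1,0,0,0,0,0)\to(1,1,0,0,0,0)\to(1,1,1,1,0,0)\to(2,1,1,1,1,0)\to(3,2,1,1,1,0).
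\]
The squared norm doubles at each step while one entry stays equal to $1$, which produces the small numbers $\varepsilon_j$.
We find such sequences by completing a vector with four squares and reducing it by parity, two ideas from the synthesis of quantum circuits \cite{KMM,GS}.
The targets are then created by mixing coordinates from different positions on the paths.

A further construction removes the weights and makes the lower bound independent of the coupling strength.

\begin{theorem}\label{cubic}
There are absolute constants $c>0$ and $n_0$ with the following property.
For $n\ge n_0$ and $8\le k\le n/2$, there is a connected simple unweighted graph with $n$ nodes and maximum degree three, with one driver and a controllable set $\Tg$ of $k$ targets, such that
\[
\E_\Tg(\tau_f)\ge 2^{ckn}/g_{\tau_f}(\theta)\qquad\text{for all }\theta,\ \gamma\ne0\text{ and }\tau_f\ge1.
\]
Another set $\Tg'$ of $k$ nodes of this graph has $\E_{\Tg'}(\tau_f)\le2^{O(n)}$ for $\tau_f\ge n$, with an implied constant depending only on $\theta$ and $\gamma$.
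\end{theorem}

When $A$ is the adjacency matrix, $g_{\tau_f}(\theta)=1$, so the cost stays above $2^{ckn}$ however much time is allowed.
A graph of maximum degree $d$ has $\|G\|\le d$.
Theorem~\ref{upper} therefore gives $2^{O(kn)}$ for fixed $d$, and $2^{O(n)}$ for $d=2$.
Table~\ref{tab} collects the conclusions.

\begin{table}[ht]
\centering
\caption{Largest cost over controllable target sets, for fixed $\theta$, $\gamma\neq0$ and fixed integers $q\ge2$, $d\ge3$.
The first two rows assume $\tau_f\ge r\ge30$. The last two assume $\tau_f\ge n\ge n_0$.}
\label{tab}
\footnotesize
\begin{tabular}{llll}
\toprule
Networks&Targets&Dynamics&Largest value\\
\midrule
Integer, $\|G\|\le2\sqrt q$&$k\le r$&$|\theta|+2\sqrt q|\gamma|\le1$&$\E=q^{N+O(r+k\log k)}$\\
Integer, $\|G\|\le2\sqrt q$&$k=r$&any&$\E\,g_{\tau_f}(\lo)=q^{r^2/2+O(r\log r)}$\\
\midrule
Unweighted, degree $\le2$&$k\le r$&any&$\E\le2^{O(n)}$\\
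Unweighted, degree $\le d$&$8\le k\le n/2$&$|\theta|<1$&$\E=2^{\Theta(kn)}$\\
\bottomrule
\end{tabular}
\end{table}

\section*{Discussion}

These results show how far a general guarantee for target control can go.
The laws of Ref.~\cite{Duan} describe the dependence on time, but a version valid for all integer networks of norm at most $2\sqrt q$ must carry a constant $q^{(1/2+o(1))r^2}$, and such a constant suffices.
The results also give a reason to choose targets with care.
Some $r\times r$ submatrix $R$ of $X$ always satisfies $\|R^{-1}\|^2\le r(n-r)+1$ \cite{GTZ}.
A well-chosen set of $r$ targets thus costs at most a polynomial factor more than the controllable part itself.

Our networks rely on exact equalities between weights, and their targets are specially placed.
They do not contradict the behavior reported for random weights and random targets in Ref.~\cite{KSS}.
We have not determined the best constant in Theorem~\ref{cubic}, nor whether the order $2^{\Theta(kn)}$ occurs in fully controllable graphs.

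The lower bound of Theorem~\ref{cubic} uses only the space $\K$ and one null vector of $G$.
It therefore carries over to $\dot x=Ax+Bu$, with $\int_0^{\tau_f}e^{2\theta s}\,ds$ in place of $g_{\tau_f}(\theta)$.

\appendix

\section{Upper bounds on the energy}\label{secupper}

\subsection{Polynomial inputs}\label{poly}

Let $b$ be a column of $B$ and $F$ a polynomial of degree less than $\tau_f$.
Since $x(\tau_f)=\sum_jA^jBu(\tau_f-1-j)$, the state $F(A)b$ is reached by an input whose values are the coefficients of $F$.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind, and let $\rho\ge2$.
For either family, evaluate the $j$th polynomial at $(z-\theta)/(\gamma\rho)$, and let $m_j$ be the sum of the moduli of its coefficients in $z$.
Then $m_0=1$ and $m_1\le\kappa$, and the three-term recurrence gives $m_{j+1}\le(\kappa-1)m_j+m_{j-1}$.
Hence $m_j\le\kappa^j$.
For $\tau_f>j$, each of the states $T_j(G/\rho)b$ and $U_j(G/\rho)b$ is therefore reached by an input of norm at most $\kappa^j$.

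On a path of $r$ nodes with link weights $\rho/2$, driven at one end, $U_j(G/\rho)b$ is the coordinate vector at distance $j$ from the driver.
By the Cauchy--Schwarz inequality, every unit state of this path is reached at any time $\tau_f\ge r$ with energy at most
\begin{equation}\label{path}
r\kappa^{2r}.
\end{equation}

\subsection{Proof of Theorem~\ref{upper}}

Scan the vectors $CG^jb$ in order of increasing $j$, with the drivers $b$ in a fixed order.
Keep a vector if it is independent of those kept before.
We obtain $k$ vectors $CG^{j_i}b_i$.
They have integer entries, so their determinant has modulus at least one.

Let $\K_j$ be spanned by the columns of $G^lB$ with $l<j$.
These spaces increase strictly until they equal $\K$.
As $\dim C\K_{j_i}\le i-1<k$, we have $\K_{j_i}\ne\K$, and so $\dim\K_{j_i}\ge j_i$.
Therefore
\[
k-(i-1)\le\dim C\K-\dim C\K_{j_i}\le\dim\K-\dim\K_{j_i}\le r-j_i .
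\]
Thus $j_i\le r-k+i-1<r$ and $\sum_i j_i\le N$.

Let $V$ have columns $v_i=T_{j_i}(G/\rho)b_i$, so that $\|v_i\|\le1$.
The leading coefficient of $T_j(z/\rho)$ is at least $\frac12(2/\rho)^j$.
The lower terms of $Cv_i$ lie in the span of the first $i-1$ vectors kept.
Hence
\[
|\det CV|\ge\delta:=2^{-k}(\rho/2)^{-N}.
\]
For a unit vector $y_f$, Cramer's rule and Hadamard's inequality show that the solution of $CV\xi=y_f$ has $|\xi_i|\le1/\delta$.
By Section~\ref{poly}, the state $V\xi$ is reached by an input of norm at most $k\kappa^r/\delta$.
This proves $\E_\Tg\le M$.

Now let $k=r$ and write $V=XY$, so that $|\det R|\,|\det Y|\ge\delta$.
The same argument applied to $Y$ gives $\lambda_{\min}(\W(r))\ge(\det Y)^2/(r^2\kappa^{2r})$.
Since $\|R\|\le1$, the least singular value of $R$ is at least $|\det R|$.
Finally,
\[
r\,\W(\tau_f)\succeq\sum_{s=0}^{\tau_f-r}A_{\rm c}^s\,\W(r)A_{\rm c}^s\succeq\lambda_{\min}(\W(r))\,g_{\tau_f-r+1}(\lo)\,I,
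\]
because each term of $\W(\tau_f)$ occurs at most $r$ times in the sum.
Substituting in Eq.~\eqref{factor} gives the second bound. \qed

\section{Networks attaining the bounds}

\subsection{Integer rotations}

Call a square integer matrix $Q$ a \emph{$q$-block} if $Q^\T Q=qI$.
Multiplication by a quaternion with integer coordinates and squared length $q$ is a $q$-block of order four.
We use the classical theorems on sums of three and four squares, and the following theorem of Lipschitz (see \cite{Pall}).
If a quaternion has coprime integer coordinates and its squared length is divisible by an odd number $q$, then it is a product of two quaternions with integer coordinates, the second of squared length $q$.

\begin{lemma}\label{blocks}
Let $q\ge2$ and $t\ge1$ be integers.
\begin{enumerate}
\item[(a)] There is a $q$-block $H$ of order four with $H_{11}H_{12}\ne0$ and at least two nonzero entries in each column.
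\item[(b)] Every $\eta\in\mathbb Z^6$ with $\|\eta\|^2=2^t$ equals $Q_t\cdots Q_1e_1$ for some $2$-blocks $Q_i$.
\item[(c)] There are $q$-blocks $Q_i$ of order $24$ such that $Q_t\cdots Q_1e_1$ has an entry equal to $1$ or $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Jacobi's formula, $q$ has at least $24$ representations as a sum of four squares.
At most eight of them have a single nonzero term.
Take the quaternion of any other representation and reorder the columns of its block.

(b) The number of odd entries of $\eta$ is even, so its entries split into three pairs of equal parity.
Let $Q$ act as $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ on each pair.
Then $\eta'=Q\eta/2$ is an integer vector with $\eta=Q\eta'$ and $\|\eta'\|^2=2^{t-1}$.
After $t$ steps we reach some $\pm e_i$, and we absorb a signed permutation into $Q_1$.

(c) If $q=2^m$, write $2^{mt}-1$ as a sum of four squares.
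This gives a vector in $\mathbb Z^6$ of squared norm $2^{mt}$ with an entry $1$.
Apply (b) and multiply the blocks together $m$ at a time.

If $q$ is odd, one of $q^t-1$ and $q^t-4$ is positive and congruent to $1$ or $2$ modulo $4$, and hence is a sum of three squares.
This gives a quaternion of squared length $q^t$ with a coordinate $1$ or $2$.
Its coordinates are coprime, and so are those of each of its factors.
Applying Lipschitz's theorem $t$ times, and absorbing the remaining unit, gives the required blocks of order four.

For general $q$, take Kronecker products of the blocks for the power of two and the blocks for the odd part of $q$.
Use identity matrices of order six or four when one part equals $1$.
\end{proof}

\subsection{From paths to integer networks}\label{wires}

Take disjoint paths, called \emph{wires}, each with \emph{sites} at positions $0,\dots,r-1$ and link weights $\sqrt q$.
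Their weight matrix is $D+D^\T$, where $D$ is $\sqrt q$ times the shift to the next position.
Drive the first wire at position $0$.
The controllable space is parametrized by the coordinates $p_0,\dots,p_{r-1}$ on this wire.

We conjugate $D$ by orthogonal matrices that fix the coordinates at position $0$.
This preserves the driver, the controllable part and the bound $\|D+D^\T\|<2\sqrt q$.
We use two kinds of change.

\emph{Rotation at position $j\ge1$.}
Choose a group of wires not yet rotated at any position $\ge j$, and a $q$-block $Q$ of matching order.
At every position $\ge j$, multiply the coordinates of these wires by $Q/\sqrt q$.
The block $\sqrt q\,I$ of $D$ from position $j-1$ to position $j$ becomes $Q$, and no other block changes.
On $\K$, the coordinate of each site at position $l$ remains a constant multiple of $p_l$.
We call this constant its \emph{amplitude}.
The rotation multiplies the amplitudes of the group by $Q/\sqrt q$ from position $j$ onward.

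\emph{Mixing.}
Suppose each wire has been rotated at positions $1,\dots,t$ and nowhere else, where $t\ge0$ may depend on the wire.
Call its sites at positions $t+1,t+3,\dots$ \emph{loose}.
No link joins two loose sites, every link at a loose site has weight $\sqrt q$, and all other weights are integers.
Partition the loose sites into ordered groups, and multiply each group by $H/\sqrt q$ for a $q$-block $H$.
The factors $\sqrt q$ cancel, so $D$ becomes an integer matrix.
The sites in a group may have different positions.

\subsection{Proof of Theorem~\ref{sharp}}

\subsubsection{The network}

Take $8\mu+1$ bundles of $24$ wires, and call the first wire of each bundle its leader.
The first leader is driven.
The last bundle is \emph{idle}: it is never rotated, so it supplies $24\lfloor r/2\rfloor$ loose sites of amplitude zero.
Let $H$ be as in Lemma~\ref{blocks}(a).

We first spread the signal among the other $8\mu$ bundles.
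As long as fewer than $2\mu$ of their leaders have nonzero amplitude, divide the leaders into quadruples with at most one nonzero amplitude in each.
Divide the remaining wires of these bundles into quadruples arbitrarily, and rotate all quadruples by $H$ at the next position.
The number of nonzero amplitudes at least doubles, so the process stops at a position $s\le\log_2\mu+2$.
A nonzero amplitude at position $j\le s$ is an integer divided by $q^{j/2}$.
Hence at least $2\mu$ bundles are now \emph{live}: the leader has squared amplitude in $[q^{-s},1]$, and the other wires have amplitude zero.

Put $j_0=\max(r-k,\,2s+14)$.
Since $r\ge30$ and $\mu\le r$, we have $j_0\le r-1$.
Cut $\{j_0,\dots,r-1\}$ into at most $\mu$ intervals, each with at most $\ell=\lceil k/\mu\rceil$ elements.
To each interval assign two live bundles of its own.
If the interval starts at $b$, give them stopping positions $t=b-1$ and $t=b-2$.
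Rotate each of them at positions $s+1,\dots,t$ by the $t-s$ blocks of Lemma~\ref{blocks}(c).
Make no other rotations.

For each $j$ in the interval, one of the two bundles has loose sites at position $j$.
Its stopping position satisfies $t\ge j-\ell-1$ and $t\ge2s+12$.
At position $j$ this bundle has a \emph{weak} site, whose squared amplitude lies in $(0,4q^{s-t}]$.
Rotations preserve the sum of its squared amplitudes, so it also has a \emph{strong} site, whose squared amplitude is at least $q^{-s}/24$.
These bounds show that the two sites are distinct.

For $j=j_0,\dots,r$, form the ordered quadruple
\[
(\text{strong site at }j-1,\ \ \text{weak site at }j,\ \ \text{idle site},\ \ \text{idle site}).
\]
Use an idle site also for the first entry when $j=j_0$, and for the second when $j=r$.
All idle sites used are loose and distinct, and at most $2r+4$ are needed.
The number of remaining loose sites is divisible by four, and we group them arbitrarily.
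Mix with $H$ and put $G=D+D^\T$.
This is an integer matrix of order $24(8\mu+1)r\le216\mu r$.

\subsubsection{The two target sets}

Let $z_j$ be the first node of the $j$th quadruple after mixing.
On $\K$ we have
\begin{equation}\label{chain}
x_{z_{j_0}}=\varepsilon_{j_0}p_{j_0},\qquad
x_{z_j}=a_{j-1}p_{j-1}+\varepsilon_jp_j\quad(j_0<j<r),\qquad
x_{z_r}=a_{r-1}p_{r-1}.
\end{equation}
Define $a>0$ by $a^2=q^{-s-1}/24$.
Since $H_{11}^2$ and $H_{12}^2$ lie in $[1,q]$, for $j_0\le j<r$ we have
\begin{equation}\label{sizes}
|a_j|\ge a,\qquad 0<\varepsilon_j^2\le4q^{s+\ell+1-j},\qquad \varepsilon_j^2\le4q^{-s-12}\le a^2/16 .
\end{equation}
For $r-k\le j<j_0$, let $z_j$ be a site at position $j$ that is not loose and has amplitude of modulus at least $a$.
For $j\le s$ a leader will do, and for $j>s$ there is such a site in the bundle that stops at $j_0-1$.
Set
\[
\Tg=\{z_{r-k},\dots,z_{r-1}\},\qquad \Tg'=\big(\Tg\setminus\{z_{j_0}\}\big)\cup\{z_r\}.
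\]
For both sets, the map from $(p_{r-k},\dots,p_{r-1})$ to the target states is triangular with nonzero diagonal, so both are controllable.
Deleting the nodes outside the component of the driver makes the network connected and affects none of the claims.

For $\Tg'$ the map is bidiagonal, with diagonal entries of modulus at least $a$ and off-diagonal entries of modulus at most $a/4$.
Every unit output therefore comes from a state in $\K$ of squared norm at most $(3a/4)^{-2}\le43q^{s+1}$.
Together with Eq.~\eqref{path}, this proves Eq.~\eqref{cheap}.

For $\Tg$, prescribe the value $1$ at $z_{j_0}$ and $0$ at the other targets.
By Eqs.~\eqref{chain} and \eqref{sizes}, every state in $\K$ with this output satisfies
\[
p_{r-1}^2\ge\prod_{j=j_0}^{r-1}\frac{a^2}{\varepsilon_j^2}
\ge\prod_{j=j_0}^{r-1}q^{\,j-\ell-2s-9}
\ge\prod_{j=r-k}^{r-1}q^{\,j-\ell-2s-12}\ge\Lambda .
\]
The second step uses $96\le q^7$.
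In the third, any additional factor has $j\le2s+13$ and is at most one.
The last uses $\ell\le k/\mu+1$ and $s\le\log_2\mu+2$.
The Cauchy--Schwarz inequality gives $\|x(\tau_f)\|^2\le g_{\tau_f}(\hi)\sum_\tau u(\tau)^2$, and Eq.~\eqref{low1} follows.

Finally let $k=r$.
Then $p_j=0$ for $j<j_0$, and $|p_{r-1-l}|\le4^{-l}|p_{r-1}|$ for $0\le l<r$.
The eigenvector of the path for $\lo$ has entries $\phi_j=\sin((j+1)\omega)/\sin\omega$, where $\omega\in(0,\pi)$ is a multiple of $\pi/(r+1)$.
Thus $\phi_0=|\phi_{r-1}|=1$ and $|\phi_{r-1-l}|\le l+1$, so
\[
|\phi^\T p|\ge\Big(1-\sum_{l\ge1}(l+1)4^{-l}\Big)|p_{r-1}|=\tfrac29|p_{r-1}|.
\]
On the other hand, $\phi^\T p=\sum_\tau\lo^{\tau_f-1-\tau}u(\tau)$.
The Cauchy--Schwarz inequality gives Eq.~\eqref{low2}. \qed

\subsection{Proof of Theorem~\ref{cubic}}

\subsubsection{A signed network of degree three}

Let $K\ge2$ and $t\ge4K$ be integers.
Put $l_i=t+4i-3$ for $1\le i\le K$, and $L=l_K$.
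By the four-square theorem there is an integer vector
\[
\eta=(a,1,\eta_3,0,\eta_5,\eta_6),\qquad\|\eta\|^2=2^t,\qquad a^2\ge2^{t-2}.
\]
Apply Section~\ref{wires} with $q=2$ to six wires with positions $0,\dots,L$.
By Lemma~\ref{blocks}(b), we can rotate at positions $1,\dots,t$ so that the amplitudes become $2^{-t/2}\eta$.
Write $(w,j)$ for the site of wire $w$ at position $j$.
Mix the loose sites with $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ in the following pairs, where $j$ runs over the loose positions:
\[
\begin{array}{ll}
\{(1,j-4),(2,j)\}\text{ and }\{(3,j-4),(4,j)\}&\text{for }j\ge t+5,\\
\{(2,j),(4,j)\}&\text{for }j=t+1,\ t+3,\\
\{(1,j),(3,j)\}&\text{for }j=L-2,\ L,\\
\{(5,j),(6,j)\}&\text{for all }j.
\end{array}
\]
Each pair becomes a sum node and a difference node.
The resulting integer matrix $D$ has zero diagonal and norm $\sqrt2$.
Each of its rows and columns therefore has at most two nonzero entries, and these are $\pm1$.

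Split every node into an \emph{entry} and an \emph{exit}, and take the weight matrix
\[
S=\begin{bmatrix}0&I+D\\ I+D^\T&0\end{bmatrix},
\]
with the entries listed first.
This network has weights $\pm1$ and maximum degree three.
Undoing the changes of coordinates on both halves turns it into six paths with weights alternately $1$ and $\sqrt2$.
Let $v$ be the entry of $(1,0)$.
The span $\K_S$ of the vectors $S^je_v$ corresponds to the first path.
We now write $p_j$ for the coordinate on this path at distance $2j$ from $v$.

Let $z_i$ be the entry of the sum node of the pair containing $(2,l_i)$.
Let $z,z'$ be the entries of the sum and difference nodes of $\{(1,L),(3,L)\}$, and let $\bar z,\bar z'$ be their exits.
With $\beta_i=2^{-(t+1)/2}p_{l_i}$, every $\alpha\in\K_S$ satisfies
\begin{equation}\label{signals}
\alpha_{z_1}=\beta_1,\qquad\alpha_{z_i}=a\beta_{i-1}+\beta_i\quad(2\le i\le K),\qquad\alpha_z+\alpha_{z'}=2a\beta_K .
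\end{equation}

\subsubsection{The unweighted graph}

We remove the signs by the standard double cover \cite{BL}; Ref.~\cite{JW} removes signs from clock constructions in a similar way.
Replace each node $w$ by two copies $w^+,w^-$.
A link of weight $1$ becomes two edges joining copies of equal sign, and a link of weight $-1$ becomes two edges joining copies of opposite sign.
Then add
\begin{itemize}
\item the driver $o$, adjacent to $\bar z^+$ and $\bar z^-$;
\item a node $o'$, adjacent to $\bar z'^+$ and $\bar z'^-$;
\item a node $h$, adjacent to $\bar z^+$, $\bar z^-$ and $v^+$;
\item a pendant path, whose first node $h'$ is adjacent to $v^+$.
\end{itemize}
The nodes $v,\bar z,\bar z'$ have degree one in $S$, so the new graph has maximum degree three.
Let $G$ be its adjacency matrix.

For a state $x$ put $\alpha(x)_w=x_{w^+}-x_{w^-}$. Then
\begin{equation}\label{odd}
\alpha(Gx)=S\alpha(x)+(x_h+x_{h'})e_v .
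\end{equation}
As $\alpha(e_o)=0$, we have $\alpha(\K)\subseteq\K_S$.
Hence Eq.~\eqref{signals} holds on $\K$, and the $\beta_i$ are linear functionals on $\K$.
We start with the $2K+4$ targets
\[
\Tg_0=\{o,\ z^+,\ z'^-,\ o'\}\cup\{z_i^+,z_i^-:1\le i\le K\}.
\]

\subsubsection{Controllability of the targets}

Define the \emph{order} of a linear functional $\varphi$ on $\K$ as the least $j$ with $\varphi(G^je_o)\ne0$.
Functionals of distinct finite orders are independent, as in the walk-length criterion of Ref.~\cite{Gao}.
By Eq.~\eqref{signals}, the coordinates in $\Tg_0$ span the same space of functionals on $\K$ as
\[
x_o,\quad x_{z^+},\quad x_{z'^-},\quad x_{o'},\qquad x_{z_i^+}+x_{z_i^-},\qquad\beta_i\qquad(1\le i\le K).
\]
We show that these $2K+4$ functionals have distinct finite orders.

The order of a sum of coordinates is the distance from $o$ to the nearest node involved.
The first four orders are thus $0,2,4,6$.
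The functional $x_h+x_{h'}$ has order $2$.
By Eq.~\eqref{odd}, $\beta_i$ therefore has order $2l_i+3$, which exceeds $8K+2$.

It remains to find the distance $d_i$ from $o$ to $\{z_i^+,z_i^-\}$.
For $j\ge t$, give the entry of $(w,j)$ height $2(L-j)+2$ if $w\in\{1,3\}$, and height $2(L-j)+10$ if $w\in\{2,4\}$.
Give each exit a height one less than its entry, and give $o,o',h$ height zero.
Paired sites have equal heights, so the heights pass to the mixed nodes and their copies.
Every edge between nodes with heights changes the height by one.
The height of $z_i$ is $8(K-i)+10$.
Following wire $1$ backward from $\bar z$ to $z_2$, and then wire $2$ to $z_1$, shows that $d_i$ is at most this height.

Conversely, consider a shortest path from $o$ to $\{z_i^+,z_i^-\}$.
If it avoids all positions $\le t$, then all its nodes have heights, and its length is at least the height of $z_i$.
Otherwise, consider its first node at a position $\le t$.
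This is either an exit at position $t$, of height at least $2(L-t)+1=8K-5$, or the node $v^+$.
In the second case the path must go on to cross all positions from $0$ to $t$, which takes more than $2t\ge8K$ steps.
In both cases its length exceeds $8K-6$.
Consequently
\[
d_i=8(K-i)+10\quad(2\le i\le K),\qquad 8K-6<d_1\le8K+2 .
\]
All the orders are distinct, and $\Tg_0$ is controllable.

\subsubsection{The energy}

Consider
\[
\psi=e_o-e_{o'}-e_{z^+}-e_{z^-}+e_{z'^+}+e_{z'^-}.
\]
The nodes adjacent to its support are $\bar z^\pm$, $\bar z'^\pm$ and the copies of the exits of $(1,L-1)$ and $(3,L-1)$.
Each of them has one neighbor with $\psi=1$ and one with $\psi=-1$.
Hence $G\psi=0$, and Eq.~\eqref{sys} gives
\[
\psi^\T x(\tau_f)=\sum_{\tau=0}^{\tau_f-1}\theta^{\tau_f-1-\tau}u(\tau).
\]
Prescribe the value $1$ at $z_1^+$ and $0$ at the other nodes of $\Tg_0$.
Eq.~\eqref{signals} gives $\beta_K=(-a)^{K-1}$.
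Moreover $x_{z^-}=-\alpha_z$ and $x_{z'^+}=\alpha_{z'}$, so
\[
|\psi^\T x(\tau_f)|=|\alpha_z+\alpha_{z'}|=2|a|^K .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{explicit}
\E_{\Tg_0}(\tau_f)\ge2^{(t-2)K}/g_{\tau_f}(\theta).
\end{equation}

Given $n\ge9600$ and $8\le k\le n/2$, choose
\[
t=\lfloor n/96\rfloor,\qquad K=\min\big(\lfloor(k-4)/2\rfloor,\ \lfloor t/4\rfloor\big).
\]
Then $K\ge2$, $K\ge k/200$ and $t-2\ge n/100$.
Apart from the pendant path, the graph has $24(L+1)+3\le48t\le n/2$ nodes.
Keep only the component of $o$, and choose the number $n'$ of nodes on the pendant path so that this component has $n$ nodes.
Then $n/2\le n'\le n-4$.

The nodes of the pendant path have distinct distances from $o$, so $\dim\K\ge n'\ge k$.
We can therefore enlarge $\Tg_0$ to a controllable set $\Tg$ of size $k$.
Adding targets cannot lower the cost, so Eq.~\eqref{explicit} proves the lower bound with $c=1/20000$.

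Finally, let $\Tg'$ consist of any $k$ nodes of the pendant path.
This path is driven at one end by the signal $\gamma x_{v^+}(\tau)$.
By Eq.~\eqref{path}, it reaches any unit state under a signal of length $n'$ and energy at most $n\kappa^{2n}$.
Now
\[
x_{v^+}(\tau)=\sum_lc_l\,u(\tau-1-l),\qquad c_l=(A^l)_{v^+o},
\]
where $c_0=c_1=c_2=0$, $c_3=2\gamma^3$ and $|c_l|\le(|\theta|+3|\gamma|)^l$.
The $l$th coefficient of the reciprocal of the power series $\sum_lc_{l+3}\zeta^l$ is therefore at most $2^{O(l+1)}$ in modulus, with a constant depending only on $\theta$ and $\gamma$.
Hence an input of energy $2^{O(n)}$ produces the required signal after a delay of four steps.
As $n'+4\le n$, this gives $\E_{\Tg'}(\tau_f)\le2^{O(n)}$ for $\tau_f\ge n$. \qed

\end{document}
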